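\documentclass[11pt]{article}

\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{framed}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{protocol}{Protocol}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vmu}{{\bm{\mu}}}
\newcommand{\vdelta}{{\bm{\delta}}}

\title{Two-Round Perfectly Secure Message Transmission\\ without Pseudo-Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob are joined by $n=2t+1$ channels, of which $t$ are read and rewritten by an adversary with unlimited computing power. Spini and Z\'emor proved that two rounds and polynomial time suffice for Alice to give Bob $\ell$ elements of a finite field of size $q>n$, with perfect privacy and reliability, at a cost of $5n\ell+O(n^2)$ transmitted elements. In particular, one secret bit costs $O(n^2\log n)$ bits.

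We give a short proof of this theorem, with cost at most $3n\ell+\frac52n^2$. Alice interpolates the words she receives and reveals a single linear combination of them, whose degree is as small as possible while exceeding $t$. She decodes nothing, and she neither selects nor transmits a pseudo-basis. The proof uses only linear algebra and the bound on the number of roots of a polynomial.
\end{abstract}

\noindent\textbf{Keywords}: Perfectly Secure Message Transmission, Reed-Solomon Codes

\section{Introduction}\label{sec:intro}

Perfectly Secure Message Transmission (PSMT) goes back to Dolev, Dwork, Waarts and Yung~\cite{DDWY}. Alice holds a secret and can talk to Bob through $n$ two-way channels. An unknown set of $t$ channels belongs to Eve, who sees whatever enters them and decides what comes out. A protocol is \emph{reliable} if Bob always ends up with the secret, and \emph{private} if the distribution of Eve's view is the same for all secrets. Both properties must hold for every strategy of Eve, however expensive to compute.

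The smallest number of channels for which this can be done is $n=2t+1$, and two rounds are then necessary and sufficient~\cite{DDWY}: Bob speaks first, and Alice answers. Protocols are compared by their \emph{communication complexity}, the number of bits put on the channels when the secret is one bit, and by their \emph{transmission rate}, the number of bits put on the channels per bit of a longer secret.

Sayeed and Abu-Amara~\cite{SA} obtained a polynomial rate in two rounds. The rate cannot be less than linear in $n$~\cite{SNR}; a linear rate was reached by Agarwal, Cramer and de Haan~\cite{ACH} with exponential computation, then by Kurosawa and Suzuki~\cite{KS} with polynomial computation. Spini and Z\'emor~\cite{SZ} (see also~\cite{SZ20}) brought the cost of $\ell$ secret field elements down to $5n\ell+O(n^2)$. This gives communication complexity $O(n^2\log n)$, and a linear rate as soon as the secret has on the order of $n\log n$ bits. Resch and Yuan~\cite{RY} later obtained the rate $(2+o(1))n$ for long secrets.

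Our purpose is a simpler proof of the theorem of Spini and Z\'emor. We prove it in the following slightly stronger form.

\begin{thm}\label{thm:main}
Let $t,\ell\geq1$, let $n=2t+1$ and let $q>n$ be a prime power. There is a two-round protocol that conveys $\ell$ elements of $\F_q$ privately and reliably over $n$ channels, $t$ of which are controlled by Eve. It transmits
\[
3n(\ell+t)+n^2\;\leq\;3n\ell+\tfrac52n^2
\]
elements of $\F_q$, and each party performs a number of field operations polynomial in $n$ and $\ell$.
\end{thm}

The proof in~\cite{SZ} has three components. First, Alice transmits a \emph{pseudo-basis}~\cite{KS}, that is, a minimal set of received words whose syndromes span all the others. Second, to make this affordable, she searches for a word with many errors: she decodes the words of the pseudo-basis, combines the presumed errors one at a time, and tracks their weight against the thresholds $t/3$ and $2t/3$. Third, she masks each secret twice, and Bob opens one mask or the other according to how many channels Eve has altered. We replace all three by one extremal choice, whose properties take a few lines to prove (Lemma~\ref{lemma:witness}).

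Much of the surrounding framework is borrowed. The first round is that of~\cite{SZ}, and so is the idea of exposing Eve's channels with one linear combination of received words. Generalized broadcast is used as in~\cite{KS,SZ}. Taking keys from combinations in which the errors cancel is an idea we owe to~\cite{RY}, the closest later work. That protocol needs no double mask, but it retains a pseudo-basis and the search procedure of~\cite{SZ}.\footnote{Our account of the internal workings of~\cite{RY} is from memory. No proof below depends on it.} Our contribution is to choose the revealed combination by \emph{least degree}, and to observe that no other received word then has to be revealed.

\section{Protocol Overview}\label{sec:overview}

Bob sends $\ell+t$ random polynomials of degree at most $t$, one evaluation per channel, as in Shamir's scheme~\cite{Shamir}. Alice interpolates what arrives and obtains polynomials of degree less than $n$. If a linear combination of these has degree at most $t$, it is free of errors, and its constant term can serve as a key. The problem is to tell Bob cheaply which combinations these are.

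Alice takes a combination whose degree $d$ is the least possible above $t$, and makes it public. This has two consequences. The combination agrees with Bob's version of it on at most $d$ channels, so Bob can discard at least $n-d$ of Eve's channels; from then on, one use of the $n$ channels carries $n-d+1$ symbols reliably. Moreover, no combination has degree strictly between $t$ and $d$, so the error-free combinations can be recognized from the top $n-d$ coefficients of each polynomial. The two counts match: one use of the channels carries these coefficients, with one place left for a masked secret.

Section~\ref{sec:setting} proves these facts, and Section~\ref{sec:protocol} deduces Theorem~\ref{thm:main}. Section~\ref{sec:linear}, which is not needed for the theorem, carries the argument over to the Network Coding model of~\cite{SZ}.

\section{Setting and Techniques}\label{sec:setting}

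Let $T\subseteq\{1,\dots,n\}$ be the set of Eve's $t$ channels; the other $t+1$ channels are \emph{honest}. A missing or malformed symbol is read as $0$. Fix distinct non-zero elements $a_1,\dots,a_n$ of $\F_q$. To \emph{send a polynomial} $p$ is to put $p(a_i)$ on channel $i$ for each $i$. To \emph{broadcast} a symbol is to put it on every channel, so that a majority vote recovers it. Either operation costs $n$ symbols.

\subsection{Generalized Broadcast}

The first lemma is the generalized broadcast of~\cite{KS,SZ}. For completeness we prove it, by the decoding method of Welch and Berlekamp~\cite{WB}.

\begin{lemma}\label{lemma:bcast}
Let $t<d\leq n$. Suppose that Bob knows $d$ and a set $G$ of at most $d$ channels that includes all the honest ones. If Alice sends a polynomial $p$ of degree at most $n-d$, then Bob can compute $p$ in polynomial time.
\end{lemma}

\begin{proof}
Having received $y_1,\dots,y_n$, Bob solves a linear system to find polynomials $E,Q$, not both zero, with
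\[
\deg E\leq d-t-1,\qquad \deg Q\leq t,\qquad Q(a_i)=y_iE(a_i)\quad\text{for all } i\in G.
\]
The first condition gives $\deg(pE)\leq n-t-1=t$. Since $|G\cap T|\leq d-t-1$, one solution is $E=\prod_{i\in G\cap T}(X-a_i)$ and $Q=pE$. For any solution, $Q-pE$ has degree at most $t$ and vanishes at the $t+1$ honest points, so it is zero. Hence $E\neq0$ and $p=Q/E$.
\end{proof}

\subsection{The Combination of Least Degree}

Put $N=\ell+t$. Suppose that Bob has sent polynomials $f_1,\dots,f_N$ of degree at most $t$. Let $g_j$ be the polynomial of degree less than $n$ that interpolates the symbols Alice receives for $f_j$. For $\vc\in\F_q^N$ write
\[
f_\vc=\sum_j c_jf_j,\qquad g_\vc=\sum_j c_jg_j.
\]
These two polynomials agree at the $t+1$ honest points.

\begin{definition}[Witness]\label{def:witness}
Let $d$ be the least degree greater than $t$ among the polynomials $g_\vc$. A \emph{witness} is a vector $\vmu$ with $\deg g_\vmu=d$. If no $g_\vc$ has degree greater than $t$, we set $d=n$ and $\vmu=\mathbf{0}$. Let $\A$ be the $(n-d)\times N$ matrix whose $j$-th column lists the coefficients of $X^d,\dots,X^{n-1}$ in $g_j$. (When $d=n$ it has no rows, and $\ker\A=\F_q^N$.)
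\end{definition}

Alice finds $d$ and $\vmu$ by trying $d=t+1,\dots,n-1$ in turn. The condition that $g_\vmu$ be monic of degree $d$ is a system of $n-d$ linear equations in $\vmu$, which she solves by Gaussian elimination with the free variables set to zero. Thus $d$, $\vmu$ and $\A$ \emph{depend only on the coefficients of degree greater than $t$ of the $g_j$}.

\begin{lemma}\label{lemma:witness}
With this notation:
\begin{itemize}
\item[(a)] the set $G=\{i: g_\vmu(a_i)=f_\vmu(a_i)\}$ includes all honest channels, and $|G|\leq d$;
\item[(b)] $\dim\ker\A\geq\ell$, and $g_\vc=f_\vc$ for every $\vc\in\ker\A$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Only the bound needs proof, and only for $d<n$. Then $g_\vmu-f_\vmu$ has degree exactly $d$, so it has at most $d$ roots.

(b) The matrix $\A$ has at most $t$ rows and $\ell+t$ columns. If $\vc\in\ker\A$ then $\deg g_\vc<d$, so $\deg g_\vc\leq t$ by the choice of $d$. As $g_\vc$ and $f_\vc$ agree at $t+1$ points, they are equal.
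\end{proof}

\section{The Protocol}\label{sec:protocol}

\begin{framed}
\begin{protocol}\label{protocol}
Alice's input is $\vs=(s_1,\dots,s_\ell)\in\F_q^\ell$.
\begin{itemize}
\item[I.] Bob sends $N=\ell+t$ independent, uniformly random polynomials $f_1,\dots,f_N$ of degree at most $t$.

\item[II.] Alice computes $g_1,\dots,g_N$, then $d$, $\vmu$ and $\A$. Let $\vc^{(1)},\dots,\vc^{(\ell)}$ be the first $\ell$ vectors of the reduced echelon basis of $\ker\A$. She sets $z_j=s_j+g_{\vc^{(j)}}(0)$ for $j\leq\ell$, and $z_j=0$ for $\ell<j\leq N$.
\begin{itemize}
\item[(i)] She broadcasts $\vmu$ and the $n$ coefficients of $g_\vmu$.
\item[(ii)] For each $j\leq N$, she sends the polynomial $p_j$ of degree at most $n-d$ whose coefficients are $z_j$ followed by the $j$-th column of $\A$.
\end{itemize}

\item[III.] Bob sets $d=\deg g_\vmu$ (or $d=n$ if $\vmu=\mathbf{0}$) and computes the set $G$ of Lemma~\ref{lemma:witness}. He recovers the $p_j$ by Lemma~\ref{lemma:bcast}, obtains the $\vc^{(j)}$ from $\A$, and outputs $z_j-f_{\vc^{(j)}}(0)$ for $j=1,\dots,\ell$.
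\end{itemize}
\end{protocol}
\end{framed}

\begin{prop}\label{prop:secure}
Protocol~\ref{protocol} is private and reliable.
\end{prop}

\begin{proof}
\emph{Privacy.} Fix Eve's random choices, two secrets $\vs,\vs'$, and a view $v$ that Eve can have when the secret is $\vs$. This view determines the errors she makes in the first round, hence the polynomials $g_j-f_j$, hence the coefficients of degree greater than $t$ of the $g_j$. It therefore determines $d$, $\vmu$, $\A$ and the $\vc^{(j)}$. The $\vc^{(j)}$ are independent vectors of $\ker\A$, and $\vmu$ is either zero or outside $\ker\A$. So we can fix $\vdelta\in\F_q^N$ with
\[
\vmu\cdot\vdelta=0,\qquad \vc^{(j)}\cdot\vdelta=s_j-s'_j\quad(j=1,\dots,\ell).
\]
Let $Z=\prod_{i\in T}(1-X/a_i)$. It has degree $t$, vanishes at Eve's points, and satisfies $Z(0)=1$.

Take any $(f_1,\dots,f_N)$ that produces the view $v$ with the secret $\vs$. Replace each $f_j$ by $f_j+\delta_jZ$, and $\vs$ by $\vs'$. In the first round Eve sees the same symbols and acts in the same way, so $g_j$ becomes $g_j+\delta_jZ$. This leaves $d$, $\vmu$, $\A$ and the $\vc^{(j)}$ unchanged. By the choice of $\vdelta$ it also leaves $g_\vmu$ and every $z_j$ unchanged. Alice thus transmits exactly what she did before, and Eve's view is again $v$. A translation preserves the uniform distribution of $(f_1,\dots,f_N)$, so $\Pr[v\mid\vs]\leq\Pr[v\mid\vs']$. Equality follows by symmetry.

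\emph{Reliability.} Bob receives $\vmu$ and $g_\vmu$ correctly, since they are broadcast. By Lemma~\ref{lemma:witness}(a), the set $G$ satisfies the hypothesis of Lemma~\ref{lemma:bcast}, so he obtains $\A$ and the $z_j$. By Lemma~\ref{lemma:witness}(b), the vectors $\vc^{(j)}$ exist and $z_j-f_{\vc^{(j)}}(0)=s_j$.
\end{proof}

It remains to count. Steps I and II-(ii) cost $nN$ symbols each, and step II-(i) costs $n(N+n)$, for a total of $3nN+n^2$. The parties only perform polynomial arithmetic and solve linear systems of polynomial size. This proves Theorem~\ref{thm:main}. Taking for $q$ the power of $2$ with $n<q\leq2n$ gives the following.

\medskip\noindent
\emph{Communication complexity:} for $\ell=1$, the protocol transmits $O(n^2\log n)$ bits.

\medskip\noindent
\emph{Transmission rate:} it is at most $3n+\frac52n^2/\ell$. This is $O(n)$ already for $\ell=n$, a secret of $O(n\log n)$ bits.

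\begin{remark}
The vector $\vmu$ solves at most $t$ equations with the free variables set to zero, so it has at most $t$ non-zero entries. If Alice broadcasts it as $t$ pairs (position, value), the total cost becomes
\[
2nN+n^2+nt\left(1+\lceil\log_qN\rceil\right).
\]
The same protocol therefore attains the rate $(2+o(1))n$ of~\cite{RY} as $\ell/n\to\infty$.
\end{remark}

\section{Generalization to the Rank Metric}\label{sec:linear}

Spini and Z\'emor also treat the following model, which is motivated by Network Coding. The parties exchange words $\mathbf{x}\in\F_{q^m}^n$. At the outset Eve fixes vectors $\bm{\lambda}^{(k)},\bm{\nu}^{(k)}\in\F_q^n$ for $k=1,\dots,t$. For each transmitted word she learns the $t$ products $\bm{\lambda}^{(k)}\cdot\mathbf{x}$, and adds to the word an $\F_{q^m}$-linear combination of the $\bm{\nu}^{(k)}$ of her choice. As in~\cite{SZ}, one handles this by passing to Gabidulin codes~\cite{Gabidulin}.

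\begin{prop}
Let $n=2t+1$, let $m>n$ and let $q$ be any prime power. In this model, $\ell$ elements of $\F_{q^m}$ can be conveyed privately and reliably in two rounds and polynomial time, by transmitting $3n(\ell+t)+n^2$ elements of $\F_{q^m}$.
\end{prop}

\begin{proof}
We use linearized polynomials $\sum_ku_kX^{q^k}$ over $\F_{q^m}$, and ``degree'' now means the largest $k$ with $u_k\neq0$. The following facts are classical~\cite{Ore}. Such polynomials are $\F_q$-linear maps, and their degrees add under composition. The roots of a non-zero one form an $\F_q$-space of dimension at most its degree. For an $\F_q$-subspace $U$ of $\F_{q^m}$, the product $P_U=\prod_{u\in U}(X-u)$ is linearized of degree $\dim U$.

Choose $a_0,a_1,\dots,a_n\in\F_{q^m}$ independent over $\F_q$, and let $V$ be the span of $a_1,\dots,a_n$. A received word defines an $\F_q$-linear map $y$ on $V$ by $y(a_i)=y_i$, which is interpolated by a unique linearized polynomial of degree less than $n$. It agrees with the polynomial that was sent on
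\[
H=\Big\{\sum_iu_ia_i:\ \mathbf{u}\in\F_q^n,\ \mathbf{u}\cdot\bm{\nu}^{(k)}=0\text{ for all }k\Big\},\qquad\dim H\geq t+1.
\]
Eve sees the restriction of the sent polynomial to the span $W\subseteq V$ of the $t$ elements $\sum_i\lambda^{(k)}_ia_i$. Run Protocol~\ref{protocol} with the masks evaluated at $a_0$ instead of $0$. The three steps of the proof change as follows.

\emph{Lemma~\ref{lemma:bcast}.} Now $G$ is a subspace with $H\subseteq G\subseteq V$ and $\dim G\leq d$. With the same degree bounds, Bob solves $Q(a)=E(y(a))$ for $a$ in a basis of $G$, as in Loidreau's decoder~\cite{Loidreau}. One solution is $E=P_{(y-p)(G)}$ and $Q=E\circ p$, since $\dim(y-p)(G)\leq d-t-1$. For any non-zero solution, $Q-E\circ p$ has degree at most $t$ and vanishes on $H$. So $Q=E\circ p$ with $E\neq0$, and Bob solves for the coefficients of $p$ from the highest down. The case $d=n$, $G=V$, $p=uX$ serves to broadcast a symbol $u$.

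\emph{Lemma~\ref{lemma:witness}.} Take $G=\{a\in V:g_\vmu(a)=f_\vmu(a)\}$. The proof is the same, with $H$ in place of the honest points and dimensions in place of cardinalities.

\emph{Proposition~\ref{prop:secure}.} Take $Z=P_W/P_W(a_0)$, which is defined because $a_0\notin W$. It has degree at most $t$, vanishes on $W$ and satisfies $Z(a_0)=1$. The proof uses nothing else about $Z$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Alice cannot see the weight of an error, and in~\cite{SZ} she bounds it from below by decoding. The degree gives her a lower bound that can be optimized by Gaussian elimination alone. This relies on the Reed-Solomon codes of all dimensions forming a nested family, whereas the protocol of~\cite{SZ} can be run with any MDS code for which a decoder is available. The theorem loses nothing by this, since the polynomial running time in~\cite{SZ} is also obtained with Reed-Solomon codes.

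We do not settle the question, raised in~\cite{SZ}, of whether a one-bit secret can be conveyed with $o(n^2\log n)$ bits.

\begin{thebibliography}{99}

\bibitem{ACH} S.~Agarwal, R.~Cramer and R.~de Haan. Asymptotically optimal two-round perfectly secure message transmission. In \emph{CRYPTO 2006}.

\bibitem{DDWY} D.~Dolev, C.~Dwork, O.~Waarts and M.~Yung. Perfectly secure message transmission. \emph{J. ACM} 40(1), 1993.

\bibitem{Gabidulin} E.~M. Gabidulin. Theory of codes with maximum rank distance. \emph{Problems of Information Transmission} 21(1), 1985.

\bibitem{KS} K.~Kurosawa and K.~Suzuki. Truly efficient 2-round perfectly secure message transmission scheme. In \emph{EUROCRYPT 2008}. Revised version: IACR ePrint 2008/421.

\bibitem{Loidreau} P.~Loidreau. A Welch-Berlekamp like algorithm for decoding Gabidulin codes. In \emph{Coding and Cryptography (WCC 2005)}.

\bibitem{Ore} O.~Ore. On a special class of polynomials. \emph{Trans. Amer. Math. Soc.} 35, 1933.

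\bibitem{RY} N.~Resch and C.~Yuan. Two-round perfectly secure message transmission with optimal transmission rate. In \emph{ITC 2023}, LIPIcs 267, 1:1--1:20.

\bibitem{SA} H.~M. Sayeed and H.~Abu-Amara. Efficient perfectly secure message transmission in synchronous networks. \emph{Information and Computation} 126(1), 1996.

\bibitem{Shamir} A.~Shamir. How to share a secret. \emph{Comm. ACM} 22(11), 1979.

\bibitem{SZ} G.~Spini and G.~Z\'emor. Perfectly secure message transmission in two rounds. In \emph{TCC 2016-B}. Full version: arXiv:1608.01909.

\bibitem{SZ20} G.~Spini and G.~Z\'emor. Efficient protocols for perfectly secure message transmission with applications to secure network coding. \emph{IEEE Trans. Inform. Theory} 66(10), 6340--6353, 2020.

\bibitem{SNR} K.~Srinathan, A.~Narayanan and C.~Pandu Rangan. Optimal perfectly secure message transmission. In \emph{CRYPTO 2004}.

\bibitem{WB} L.~R. Welch and E.~R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.

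\end{thebibliography}

\end{document}
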